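\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\Large Existence and uniqueness in one-sided inverse optimal stopping problems with a given indifference index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we know the values and the optimal one-sided thresholds for a parametrised family of infinite-horizon stopping problems, but not the underlying diffusion. When do these data determine its scale function and speed measure? If the running reward is free of the parameter and the data are non-degenerate in the parameter, we give an exact answer. On the range of the thresholds a solution is determined up to a measure on an explicit set, and it is unique if and only if that set is empty. Neither smoothness of the diffusion nor supermodularity is needed. This corrects and sharpens a theorem of Klimmek.

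We also give necessary and sufficient conditions for a non-exploding solution to exist. Here the running reward is continuous and bounded on one side, the thresholds fill the state space above the starting point, and an interior starting point requires a growth condition on the terminal reward. Finally, under a determinant condition and regularity conditions, we prove uniqueness for parameter dependent running rewards, provided that the diffusion starts at its left end-point or is known below its starting point.

\smallskip
\noindent{\small{\bf AMS MSC 2020}: 60G40; 60J60}
\end{abstract}

\section{Introduction}
Consider an agent who collects a running reward from a one-dimensional diffusion and may stop at any time in exchange for a terminal reward. The rewards are discounted and depend on a real parameter. The forward problem is to find the value and an optimal rule for each parameter. In the inverse problem the values are observed and the diffusion is unknown.

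The inverse problem was first studied with a single unknown characteristic. Alfonsi and Jourdain \cite{AJ} and Ekstr\"om and Hobson \cite{EH} recover a volatility from perpetual American option prices, the drift being fixed by no-arbitrage. Hobson and Klimmek \cite{HK} treat general terminal rewards for diffusions in natural scale started at a reflecting end-point.

Klimmek \cite{K} adds a running reward and leaves both the scale function and the speed measure unknown. He supplements the values with an indifference index, which assigns to each level a parameter for which that level is an optimal threshold. He assumes a differentiable value function, a twice continuously differentiable terminal reward and a running reward free of the parameter, and he obtains the index from strict log-supermodularity. His main result \cite[Theorem 4.16]{K} asserts that a consistent index determines the diffusion on the range of the thresholds. We know of no later improvement. The inverse stopping problem of Kruse and Strack \cite{KS} has a known diffusion and an unknown reward. Newton and Vega Coso \cite{NV} identify a smooth drift and volatility from other data, namely exit probabilities under two resetting rates.

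This article improves Klimmek's theorem in three ways. First, it finds the exact condition for uniqueness. The argument in \cite{K} recovers an eigenfunction and a resolvent from the data and solves the two resulting equations for the two characteristics. These equations can be dependent, and dependence at a single point destroys uniqueness. Example \ref{ex:cos} has analytic data satisfying the assumptions of \cite{K} and infinitely many solutions, so the theorem needs a further hypothesis. For data that are non-degenerate in the parameter, we compute the set on which dependence occurs and show that it accounts for all the non-uniqueness on the range of the thresholds.

Second, we decide which data are consistent with some diffusion, in the two settings of Section \ref{s:exist}. The criteria in \cite[Propositions 4.10 and 4.15]{K} test a candidate diffusion, whereas ours involve only the data.

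Third, we let the running reward depend on the parameter, a case that \cite{K} sets aside for tractability. The envelope formula then no longer gives the eigenfunction. We prove uniqueness by a Volterra argument, for smooth rewards satisfying a determinant condition and under the regularity conditions of Section \ref{s:param}. If the starting point is interior, the diffusion must be known below it, and an example shows that this cannot be omitted.

The approach rests on a weighted average of the running reward that is familiar from forward problems. It is the expression for the Gittins index in Karatzas \cite{Ka}, and it appears in the work of Bank and Baumgarten \cite{BB} and Alvarez and Matom\"aki \cite{AM}. This average solves a first order equation driven by a measure that encodes the diffusion. We read it as a linear equation for that measure.

\section{The forward and inverse problems}
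Fix $\rho>0$ and $-\infty\le a<b\le\infty$. By a \emph{diffusion} we mean a conservative continuous strong Markov process $X$ on an interval $I$ with end-points $a$ and $b$, regular on $(a,b)$, with generator $\frac12\frac{d}{dm}\frac{d}{ds}$. The scale function $s$ is continuous and strictly increasing, and the speed measure $m$ is Radon with full support in $(a,b)$. Accessible end-points belong to $I$. If accessible, $b$ is absorbing and $a$ is absorbing or reflecting (possibly sticky). Killing at an end-point is the case of absorption with zero rewards there. The starting point $X_0$ lies in $(a,b)$, or else $X_0=a$ is a finite reflecting or entrance end-point, which we then include in $I$. Other inaccessible end-points are excluded from $I$.

Let $\Theta$ be an interval. The rewards $G(\cdot,\theta)$ and $c(\cdot,\theta)$, $\theta\in\Theta$, are real Borel functions, and $c(\cdot,\theta)$ is locally bounded on $(a,b)$. We call $X$ \emph{admissible} if $\E_{X_0}\int_0^\infty e^{-\rho t}|c(X_t,\theta)|dt<\infty$ for all $\theta$. The forward problem is to find
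\[
V_X(\theta)=\sup_\tau\E_{X_0}\Big[\int_0^\tau e^{-\rho t}c(X_t,\theta)dt+e^{-\rho\tau}G(X_\tau,\theta)1_{\{\tau<\infty\}}\Big],
\]
the supremum being over stopping times $\tau\le\infty$ for which the expectation exists. Put
\[
k=c/\rho,\qquad R(x,\theta)=\E_x\int_0^\infty e^{-\rho t}c(X_t,\theta)dt,\qquad U=G-R.
\]

Let $H_x$ be the hitting time of $x$. Let $\varphi$ and $\phi$ be the increasing and decreasing fundamental solutions of $\frac12\frac{d}{dm}\frac{d}{ds}f=\rho f$, with $\varphi(X_0)=1$. Thus $\E_z[e^{-\rho H_x}]=\varphi(z)/\varphi(x)$ for $z<x$, and $e^{-\rho t}\varphi(X_t)$ is a supermartingale. Write
\[
y=1/\varphi,\qquad p=d^+\varphi/ds .
\]
On $(a,b)$ the function $p$ is positive, right-continuous and strictly increasing, and
\begin{equation}\label{eq:sm}
ds=\frac{d\varphi}{p},\qquad dm=\frac{dp}{2\rho\varphi}.
\end{equation}
We regard $dp$ as a measure on $[a,b)$ with mass $p(a+)$ at $a$.

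We use the following boundary facts, see \cite[Chapter II]{BS} and \cite[Section 4.6]{IM}. If $b$ is inaccessible then $\varphi(b-)=\infty$. If $b$ is accessible then all solutions of the eigenvalue equation are bounded near $b$. At the left end-point,
\begin{equation}\label{eq:bc}
\begin{cases}
p(a+)=0&\text{if $a$ is inaccessible,}\\
p(a+)=2\rho\varphi(a)m(\{a\})&\text{if $a$ is reflecting,}\\
\varphi(a)=0<p(a+)&\text{if $a$ is absorbing.}
\end{cases}
\end{equation}
For an entrance or reflecting end-point, \eqref{eq:bc} singles out $\varphi$ up to a constant factor. If $a$ is not reflecting then $\varphi/\phi\to0$ at $a$.

The pair $(ds,dm)$ matters only up to replacement by $(ds/\kappa,\kappa\,dm)$ with $\kappa>0$. Two diffusions \emph{agree} on an open interval if their pairs coincide there in this sense. The measure
\[
\Lambda(dx)=dp(x)/p(x-)
\]
on $(a,b)$ does not depend on $\kappa$ and has the same null sets as $m$. Conversely, a Radon measure $\Lambda$ of full support, with continuous part $\Lambda^c$, determines $p$ up to a constant factor through
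\begin{equation}\label{eq:prod}
p(x)=p(u)\,e^{\Lambda^c((u,x])}\prod_{u<z\le x}\big(1+\Lambda(\{z\})\big),\qquad u<x.
\end{equation}
So two diffusions with the same $\varphi$ on an open interval agree there if and only if they have the same $\Lambda$ there.

The \emph{data} of the inverse problem are $\rho,a,b,X_0,G,c$, a function $V:\Theta\to\R$, an open interval $J\subseteq(X_0,b)$ and a function $\theta^*:J\to\Theta$. We call $\theta^*$ the \emph{indifference index}. As in \cite[Section 4]{K}, it plays the part of the inverse of the threshold map.

\medskip
\noindent{\bf Inverse problem:} {\it Find an admissible diffusion such that $V_X=V$, for every $\theta$ some $H_x$ with $x\in I$, $x>X_0$ is optimal, and for every $x\in J$ the time $H_x$ is optimal for the parameter $\theta^*(x)$.}
\medskip

Such a diffusion is called a \emph{solution}. Thresholds below $X_0$ are covered by changing $x$ to $-x$.

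\subsection{Summary of the main results}
Suppose first that $c$ is free of $\theta$, and for this summary that $V$ is differentiable. From the data form
\[
y=\frac{V'(\theta^*)}{G_\theta(\cdot,\theta^*)},\qquad A=V(\theta^*)-G(\cdot,\theta^*)y,\qquad\gamma=-\frac{dA}{dy},\qquad Z=\{x\in J:c(x)=\rho\gamma(x)\},
\]
where $\gamma$ is taken right-continuous in $x$.

\medskip
\noindent{\bf Uniqueness} (Theorem \ref{t:unique}): {\it Under the non-degeneracy Assumption \ref{a:slope}, every solution has $\varphi=1/y$ on $J$ and $d\Lambda=d\gamma/(k-\gamma)$ on $J\setminus Z$. A solution is unique on $J$ if and only if $Z$ is empty.}

\medskip
\noindent{\bf Existence} (Theorem \ref{t:exist}): {\it Under Assumptions \ref{a:slope} and \ref{a:exist}, four explicit conditions on $y$, $A$ and $\gamma$ are necessary and sufficient for a solution to exist. One of them requires $d\gamma/(k-\gamma)$ to be a non-negative Radon measure.}

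\medskip
\noindent{\bf Parameter dependent running rewards} (Theorem \ref{t:param}): {\it Under the smoothness and determinant conditions of Assumption \ref{a:param}, and any one of three conditions on $G$ or $s$, two solutions with the same $\Lambda$ below $X_0$ agree on $J$.}

\section{The forward problem: the reward from a threshold strategy}
By the strong Markov property, the expected reward from $\tau$ is
$R(X_0,\theta)+\E_{X_0}[e^{-\rho\tau}U(X_\tau,\theta);\tau<\infty]$.
Wherever $\varphi(x)>0$ define
\[
\Pi(x,\theta)=R(X_0,\theta)+U(x,\theta)y(x).
\]
For $x\ge X_0$ this is the reward from $H_x$. We omit $\theta$ from the notation when it is fixed. The first lemma is a form of \cite[Lemma 3.1]{K}, and the method goes back to Beibel and Lerche \cite{BL}.

\begin{lemma}\label{l:threshold}
Let $x\in I$, $x>X_0$, and $\lambda=U(x)/\varphi(x)$. Then $H_x$ is optimal if and only if $\lambda\ge0$ and $U\le\lambda\varphi$ on $I$.
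\end{lemma}
\begin{proof}
Sufficiency follows from the supermartingale property of $e^{-\rho t}\varphi(X_t)$. Suppose $H_x$ is optimal. Comparison with $\tau=\infty$ gives $\lambda\ge0$, and comparison with $H_z$ gives $U(z)\le\lambda\varphi(z)$ for $z\ge X_0$. For $z<X_0$ let $\tau=H_z\wedge H_x$. Then $\E_{X_0}[e^{-\rho\tau}\varphi(X_\tau)]=1$, so
\[
\E_{X_0}[e^{-\rho\tau}U(X_\tau)]=\lambda+\big(U(z)-\lambda\varphi(z)\big)\E_{X_0}[e^{-\rho H_z};H_z<H_x].
\]
The last expectation is positive, hence $U(z)\le\lambda\varphi(z)$.
\end{proof}

For $x\in(a,b)$ define the \emph{averaged running reward}
\begin{equation}\label{eq:gamma}
\gamma(x)=\frac1{p(x)}\int_{[a,x]}k\,dp,
\end{equation}
and let $\bar\gamma$ be the same average of $|k|$. For diffusions with continuous coefficients, the role of $\gamma$ in the next lemma is known, see \cite{Ka} and \cite[Lemma 2.2]{AM}.

\begin{lemma}\label{l:average}
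$X$ is admissible if and only if $\int_{X_0}^b\bar\gamma\,|dy|<\infty$ for all $\theta$. In that case, for non-absorbing $x\in I$,
\begin{align}
R(x)&=\varphi(x)\Big(\int_x^b\gamma\,|dy|+y(b-)k(b)\Big),\label{eq:R}\\
\Pi(x)&=G(x)y(x)-\int_{X_0}^x\gamma\,dy,\label{eq:Pi}
\end{align}
where $y(b-)k(b)=0$ if $b\notin I$. Moreover, on $(a,b)$ the function $\gamma$ is right-continuous and locally of bounded variation, and
\begin{equation}\label{eq:key}
d\gamma=(k-\gamma)\,d\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
First let $c$ be bounded, and let $w=p\phi-\varphi\,d^+\phi/ds$ be the constant Wronskian. The Green function representation of the resolvent reads
\[
wR(x)=\phi(x)\int_{[a,x]}k\,dp+\varphi(x)\Big(\int_{(x,b)}\frac{\phi}{\varphi}\,k\,dp+w\,y(b-)k(b)\Big).
\]
If $a$ is absorbing then $w=p(a+)\phi(a)$, so the atom at $a$ accounts for the reward $k(a)\phi(x)/\phi(a)$ earned after absorption. Divide by $\varphi$ and take differentials. The terms in $k\,dp$ cancel, and $p\,d(\phi/\varphi)=w\,dy$. Hence $d(yR)=\gamma\,dy$. For non-absorbing $z\le x<b$ the strong Markov property now gives
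\[
\E_z\int_0^{H_x}e^{-\rho t}c(X_t)dt=R(z)-\varphi(z)y(x)R(x)=\varphi(z)\int_z^x\gamma\,|dy|.
\]
The equality of the outer terms extends to all $c\ge0$ by monotone convergence. Letting $x\uparrow b$ and applying the result to $c^+$ and $c^-$, we obtain the admissibility criterion and \eqref{eq:R}, and then \eqref{eq:Pi}. Finally, $k\,dp=d(\gamma p)=p(\cdot-)\,d\gamma+\gamma\,dp$, which is \eqref{eq:key}.
\end{proof}

We will also need to build diffusions from a prescribed pair $(\varphi,p)$.

\begin{lemma}\label{l:build}
Let $\varphi$ and $p$ be positive and strictly increasing on $(a,b)$, with $\varphi$ continuous, $\varphi(b-)=\infty$ and $p$ right-continuous. Suppose that
\begin{enumerate}
\item[i)] $a$ is finite and $\varphi(a+)>0$, or
\item[ii)] $p(a+)=0$ and $\int_{a+}d\varphi/(p\varphi^2)=\infty$.
\end{enumerate}
Then there is a diffusion with characteristics \eqref{eq:sm} whose increasing fundamental solution is $\varphi$. The end-point $b$ is inaccessible. The end-point $a$ is reflecting or entrance in case i), and inaccessible in case ii).
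\end{lemma}
\begin{proof}
By \eqref{eq:sm}, $\varphi$ solves the eigenvalue equation. It is unbounded near $b$, so $b$ is inaccessible.

In case i), $m((a,x])\le p(x)/(2\rho\varphi(a+))$, which is $ds$-integrable near $a$. By Feller's test $a$ is regular or entrance. It is regular if $p(a+)>0$, since $s(a+)$ is then finite. If it is regular, make it reflecting with $m(\{a\})=p(a+)/(2\rho\varphi(a+))$. Either way $\varphi$ satisfies \eqref{eq:bc}.

In case ii), make $a$ absorbing if it is accessible, and write $\varphi=\alpha\varphi_0+\beta\phi_0$ in terms of the fundamental solutions. If $\beta\ne0$ then $\varphi_0/\varphi\to0$ at $a$, while $d(\varphi_0/\varphi)$ is a non-zero multiple of $ds/\varphi^2$. This contradicts $\int_{a+}ds/\varphi^2=\infty$. So $\beta=0$, and $a$ is inaccessible by \eqref{eq:bc} because $p(a+)=0$.
\end{proof}

\subsection{An envelope theorem}
The following version of the envelope argument (compare Milgrom and Segal \cite{MS}) lets us dispense with differentiability of $V$.

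\begin{definition}
A point $x\in J$ is a \emph{slope point} if $\theta^*(x)$ is an interior point of $\Theta$ at which $V$ is differentiable, or if there are $x_n\to x$ in $J$ with $\theta^*(x_n)\ne\theta^*(x)$ and $\theta^*(x_n)\to\theta^*(x)$. In the first case put $v(x)=V'(\theta^*(x))$. Otherwise fix such a sequence and put
\[
v(x)=\limsup_{n\to\infty}\frac{V(\theta^*(x_n))-V(\theta^*(x))}{\theta^*(x_n)-\theta^*(x)} .
\]
\end{definition}

Every point is a slope point if $\Theta$ is open and $V$ is differentiable. If $\theta^*$ is strictly monotone then all its continuity points are slope points, whatever $V$ is.

\begin{lemma}\label{l:envelope}
If $X$ is a solution and $\Pi_\theta$ is continuous on $J\times\Theta$, then at every slope point
\[
\Pi(x,\theta^*(x))=V(\theta^*(x)),\qquad\Pi_\theta(x,\theta^*(x))=v(x).
\]
\end{lemma}
\begin{proof}
Put $\theta=\theta^*(x)$. The function $V-\Pi(x,\cdot)$ is non-negative and vanishes at $\theta$, which settles the first case. In the second, with $\theta_n=\theta^*(x_n)$,
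\[
\Pi(x,\theta_n)-\Pi(x,\theta)\le V(\theta_n)-V(\theta)\le\Pi(x_n,\theta_n)-\Pi(x_n,\theta).
\]
After division by $\theta_n-\theta$, both outer terms tend to $\Pi_\theta(x,\theta)$.
\end{proof}

\section{Inverse optimal stopping problems}
\subsection{Setup}
The following assumption is in force until Section \ref{s:param}.

\begin{assumption}\label{a:slope}
The running reward does not depend on $\theta$. The functions $G$ and $G_\theta$ are continuous on $J\times\Theta$. The set $S$ of slope points with $G_\theta(x,\theta^*(x))\ne0$ is dense in $J$.
\end{assumption}

For $x\in S$ define, from the data alone,
\begin{equation}\label{eq:data}
y(x)=\frac{v(x)}{G_\theta(x,\theta^*(x))},\qquad A(x)=V(\theta^*(x))-G(x,\theta^*(x))\,y(x).
\end{equation}
For differentiable $V$ these are Klimmek's formulas for the eigenfunction and the resolvent, rearranged. His formulas also require $G_\theta\ne0$. The next theorem justifies the reuse of the letters $y$ and $\gamma$.

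\subsection{What the indifference index determines}
\begin{theorem}\label{t:unique}
Suppose that Assumption \ref{a:slope} holds and that $X$ is a solution. Then $y$ and $A$ extend continuously to $J$, and
\[
\gamma(x)=\lim_{z\downarrow x}\frac{A(z)-A(x)}{y(x)-y(z)}
\]
exists for all $x\in J$. Let $Z=\{x\in J:c(x)=\rho\gamma(x)\}$.
\begin{enumerate}
\item[i)] Every solution has $\varphi=1/y$ and averaged running reward $\gamma$ on $J$, and satisfies $d\Lambda=d\gamma/(k-\gamma)$ on $J\setminus Z$.
\item[ii)] Let $K\subset J$ be compact. Let $\tilde\Lambda$ be any Radon measure with full support in $(a,b)$ which equals the measure $\Lambda$ of $X$ outside $Z\cap K$. Then $(\varphi,\tilde\Lambda)$ is the pair of a solution.
\item[iii)] Suppose that $X$ lies in one of the classes below. Then all solutions in that class agree on $J$ if and only if $Z$ has the property shown.
\begin{center}
\begin{tabular}{l|l}
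class&$Z$ is\\\hline
all diffusions&empty\\
$m$ has no atoms in $J$&countable\\
$m$ is absolutely continuous on $J$&Lebesgue null\\
continuous drift $\mu$ and volatility $\sigma>0$ on $J$&nowhere dense
\end{tabular}
\end{center}
In the last line we assume that $c$ is continuous on $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) For any solution, \eqref{eq:Pi} gives $\Pi_\theta=G_\theta/\varphi$. By Lemma \ref{l:envelope}, the functions \eqref{eq:data} coincide on $S$ with the continuous functions $1/\varphi$ and $-\int_{X_0}^{\,\cdot}\gamma\,d(1/\varphi)$ of that solution. As $S$ is dense, these are their unique continuous extensions. The average \eqref{eq:gamma} is right-continuous and $\varphi$ is strictly increasing, so the limit in the statement exists and equals that average. The formula for $\Lambda$ follows from \eqref{eq:key}.

ii) Define $\tilde p$ from $\tilde\Lambda$ by \eqref{eq:prod}, normalised so that $\tilde p=p$ to the left of $K$. To the right of $K$ it is a constant multiple of $p$. Define $\tilde s$ and $\tilde m$ from $(\varphi,\tilde p)$ by \eqref{eq:sm}. They agree with the characteristics of $X$ near both end-points, so they define a diffusion $\tilde X$ on $I$ with the same boundary behaviour. The function $\varphi$ solves the eigenvalue equation of $\tilde X$. Near $a$ it gives the Laplace transforms of the upward hitting times of $\tilde X$, so it is the increasing fundamental solution of $\tilde X$.

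Since $k$ is locally bounded, the average of $|k|$ for $\tilde X$ is at most $C(1+\bar\gamma)$ for a constant $C$. Hence $\tilde X$ is admissible. Since $k-\gamma$ vanishes on $Z$, equation \eqref{eq:key} remains true with $\tilde\Lambda$ in place of $\Lambda$. This says that $d(\gamma\tilde p)=k\,d\tilde p$. The average $\tilde\gamma$ of $\tilde X$ satisfies the same equation and equals $\gamma$ near $a$, so $\tilde\gamma=\gamma$ on $(a,b)$.

By \eqref{eq:R}, and because $R=k$ at absorbing points, $X$ and $\tilde X$ have the same $R$. Thus they have the same $U$ and $\varphi$. By Lemma \ref{l:threshold} they have the same optimal thresholds above $X_0$ for every $\theta$, with the same rewards. So $\tilde X$ is a solution.

iii) Recall that $\Lambda$ and $m$ have the same null sets. In each of the first three lines the stated property forces $\Lambda(Z)=0$ throughout the class, and i) gives uniqueness. If the property fails, a compact subset of $Z$ carries a non-zero finite measure which is respectively a point mass, atomless or absolutely continuous. For the second line this holds because an uncountable Borel set contains a Cantor set. By ii), adding this measure to $\Lambda$ gives another solution in the class.

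In the last line $Z$ is closed in $J$, and $\Lambda$ has the continuous density $2\rho\varphi/(\sigma^2\varphi')$. If $Z$ is nowhere dense, i) determines this density on a dense open set and hence on $J$. Otherwise add to it a non-zero continuous function, non-negative and compactly supported in an interval contained in $Z$. Then $\tilde s'=\varphi'/\tilde p$ is positive and $C^1$ on $J$, and $\tilde m$ has a positive continuous density. So the new solution is in the class.
\end{proof}

In the last class, part i) gives the coefficients on $J\setminus Z$ as
\[
\sigma^2=\frac{2\varphi\,(c-\rho\gamma)}{\varphi'\gamma'},\qquad\mu=\frac{\rho\varphi-\frac12\sigma^2\varphi''}{\varphi'} .
\]

\begin{example}\label{ex:cos}
Let $X$ be reflected Brownian motion on $[0,\infty)$ started at $0$, with $\rho=1/2$ and $c(x)=\cos x$. Then $\varphi=\cosh x$, $p=\sinh x$ and $R=\cos x$. Take $\Theta=J=(0,\infty)$ and
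\begin{equation}\label{eq:G}
G(x,\theta)=R(x)+\varphi(x)e^{\theta x-x^2/2}.
\end{equation}
By Lemma \ref{l:threshold}, $X$ is a solution for $\theta^*(x)=x$ and $V(\theta)=1+e^{\theta^2/2}$. The data are analytic, $U>0$ and $(\log U)_{x\theta}=1$, so the assumptions of \cite{K} hold. However,
\[
\gamma(x)=\cos x+\coth x\,\sin x,\qquad Z=\{x>0:\tan x=\tanh x\}\ne\emptyset .
\]
Fix $z\in Z$ and $\ell>0$, and add an atom of size $\ell$ to $\Lambda$ at $z$. The resulting solution has $\tilde s'=1$ and $d\tilde m=dx$ below $z$, has $\tilde s'=1/(1+\ell)$ and $d\tilde m=(1+\ell)dx$ above $z$, and has $\tilde m(\{z\})=\ell\tanh z$. It is a Brownian motion made skew and sticky at $z$, with the same values and thresholds as $X$.

For the same $X$, choose instead a smooth $\gamma$ with $\gamma$ and $\gamma'$ bounded, put $k=\gamma+\gamma'\tanh x$, and define $G$ by \eqref{eq:G}. Then $Z=\{\gamma'=0\}$, which can be any closed subset of $J$. So the four criteria in Theorem \ref{t:unique} are distinct.
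\end{example}

\begin{remark}\label{r:mix}
Let $k$ be continuous on an interval, and let $f$ be a positive continuous probability density under which $k$ is integrable. Any point in the relative interior of the range of $k$ is the mean of $k$ under a positive continuous density proportional to $f$ near the end-points. To see this, mix $f$ with a compactly supported continuous density whose mean lies on the other side of that point.
\end{remark}

We can now identify the running rewards that guarantee uniqueness whatever the other data are.

\begin{corollary}\label{c:monotone}
In the setting of Theorem \ref{t:unique}, suppose that $c$ is monotone on $I$ and is non-constant on $(a,x)$ for every $x\in J$. Then all solutions agree on $J$.

Conversely, let $X_0=a$ and $J=(a,b)$, and let $c$ be continuous on $[a,b)$. If $c$ is not monotone, or is constant near $a$, then some data satisfying Assumption \ref{a:slope} have infinitely many solutions.
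\end{corollary}
\begin{proof}
We have $p(x)(k(x)-\gamma(x))=\int_{[a,x]}(k(x)-k(u))\,dp(u)$. In the first part the integrand has one sign and is non-zero for $u$ near $a$. So $Z=\emptyset$.

In the second part there is a $z\in J$ such that $k(z)$ is in the relative interior of $k([a,z])$. This is clear if $c$ is constant near $a$, and it follows from the intermediate value theorem if $c$ is not monotone. By Remark \ref{r:mix} we can choose $p$ with $\gamma(z)=k(z)$. Choose a continuous $y$ decreasing strictly from $1$ to $0$ with $\int\bar\gamma\,|dy|<\infty$. Lemma \ref{l:build} gives an admissible diffusion. It is a solution for the reward \eqref{eq:G}, with $\Theta=J$, $\theta^*(x)=x$ and $V(\theta)=R(a)+e^{\theta^2/2}$. Since $z\in Z$, Theorem \ref{t:unique} ii) applies.
\end{proof}

\subsection{Characterising consistent data}\label{s:exist}
We now drop the assumption that a solution exists.

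\begin{assumption}\label{a:exist}
$J=(X_0,b)$, and the state space is prescribed in one of two ways.
\begin{enumerate}
\item[(A)] $I=[a,b)$ and $X_0=a$.
\item[(B)] $I=(a,b)$. Each $G(\cdot,\theta)$ is $C^1$ on $(a,X_0]$ and satisfies $hG_x\ge1+G^+$ there, for a positive continuous function $h(x)$ independent of $\theta$.
\end{enumerate}
The functions $G(\cdot,\theta)$ and $c$ are continuous on $I$, and $c$ is bounded above or bounded below.
\end{assumption}

Case (B) includes the call reward $G=x-\theta$, $\theta>0$, on $(0,\infty)$, with $h=1+x$.

\begin{theorem}\label{t:exist}
Under Assumptions \ref{a:slope} and \ref{a:exist}, a solution with state space $I$ exists if and only if the following hold.
\begin{enumerate}
\item[i)] The functions \eqref{eq:data} extend continuously to $[X_0,b)$. The function $y$ decreases strictly from $1$ to $0$, the limit $A(b-)$ exists and is finite, and $A(x)=\int_{X_0}^x\gamma\,|dy|$ for a right-continuous $\gamma$ of locally bounded variation on $J$.
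\item[ii)] For every $\theta$,
\[
V(\theta)=\max_{x\in J}\,[G(x,\theta)y(x)+A(x)]\ge A(b-),
\]
and each $x\in J$ is a maximiser for $\theta=\theta^*(x)$.
\item[iii)] With $Z=\{x\in J:k(x)=\gamma(x)\}$ we have $|d\gamma|(Z)=0$, the measure $\Lambda_0=1_{J\setminus Z}\,d\gamma/(k-\gamma)$ is non-negative and Radon on $J$, and $Z\cup\operatorname{supp}\Lambda_0$ is dense in $J$.
\item[iv)] In case (A), $\gamma(a+)=k(a)$. In case (B), $\Lambda_0$ is finite near $X_0$, and $\gamma(X_0+)$ exists and lies in the relative interior of $k((a,X_0])$.
\end{enumerate}
In case (A) the formula $\Lambda=\Lambda_0+\nu$ then gives a bijection between the solutions and the non-negative Radon measures $\nu$ on $J$ which are carried by $Z$ and for which $\Lambda_0+\nu$ has full support.
\end{theorem}

\begin{proof}
Let $X$ be a solution. Conditions i) and ii) follow from Theorem \ref{t:unique} and Lemma \ref{l:average}, since $A(b-)=R(X_0)$ is the reward from never stopping. Condition iii) follows from \eqref{eq:key} and the full support of $\Lambda$. Condition iv) holds because $\Lambda$ is Radon on $(a,b)$ and $\gamma(x)$ is the mean of the continuous function $k$ under a probability measure with full support in $I\cap[a,x]$.

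Conversely, assume i)--iv). Let $\nu$ be carried by $Z$ and such that $\Lambda=\Lambda_0+\nu$ is Radon with full support in $J$. In case (B) take $\nu$ finite. By iii), a finite measure with atoms on a countable dense subset of $Z$ will do. Define $p$ on $J$ by \eqref{eq:prod}, and put $\varphi=1/y$. Condition iii) gives \eqref{eq:key} on $J$, that is,
\begin{equation}\label{eq:gp}
d(\gamma p)=k\,dp\quad\text{on }J.
\end{equation}

In case (A), Lemma \ref{l:build} i) provides a diffusion on $I$. By iv), $(\gamma p)(a+)=k(a)p(a+)$. So \eqref{eq:gp} shows that $\gamma$ is its averaged running reward.

In case (B) we must first extend $p$ and $\varphi$ below $X_0$. Since $\Lambda$ is finite near $X_0$, we may normalise $p(X_0+)=1$. On $(a,X_0]$ let $dp$ have a positive continuous probability density such that
\[
\Psi(x):=\int_a^x(1+|k|)\,dp<\infty,\qquad\int_{a+}\frac{dx}{h\Psi}=\infty,\qquad\int_a^{X_0}k\,dp=\gamma(X_0+).
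\]
The first two requirements hold if the density vanishes fast enough at $a$, and Remark \ref{r:mix} then provides the third. By \eqref{eq:gp}, the average \eqref{eq:gamma} extends the given $\gamma$ to $(a,b)$. Extend $\varphi$ continuously by $\varphi'/\varphi=p/(h\Psi)$ on $(a,X_0)$. There $\varphi\le1$, so $d\varphi/(p\varphi^2)\ge dx/(h\Psi)$, and Lemma \ref{l:build} ii) provides a diffusion on $I$. Since $\Psi/p\ge1+|\gamma|$, on $(a,X_0)$ we have
\begin{equation}\label{eq:below}
(G-\gamma)\frac{\varphi'}{\varphi}\le\frac{G^++|\gamma|}{h\,(1+|\gamma|)}\le\frac{1+G^+}{h}\le G_x .
\end{equation}

In both cases there are a constant $C$ and a choice of sign with $|k|\le C\pm k$. Hence $\int_{X_0}^x\bar\gamma\,|dy|\le C\pm A(x)$, and the diffusion is admissible. By Lemma \ref{l:average}, $R(X_0)=A(b-)$ and $\Pi=Gy+A$ on $[X_0,b)$. By ii) and continuity, $\Pi(\cdot,\theta)\le V(\theta)$ there. In case (B), \eqref{eq:below} gives $\Pi_x=yG_x+(G-\gamma)y'\ge0$ on $(a,X_0)$, so the inequality holds on all of $I$. Thus $U/\varphi=\Pi-A(b-)$ attains a non-negative global maximum at each maximiser in ii). By Lemma \ref{l:threshold} the diffusion is a solution.

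In case (A), Theorem \ref{t:unique} i) shows that every solution arises from exactly one $\nu$. The pair $(\varphi,\Lambda)$ determines $s$ and $m$, including $m(\{a\})$ by \eqref{eq:bc}. This gives the bijection.
\end{proof}

In the retirement problem of dynamic allocation theory the conditions separate into one on the index and one on the value function.

\begin{corollary}\label{c:standard}
Let $G(x,\theta)=\theta$, $I=[a,b)$ and $X_0=a$, and let $c$ be continuous and bounded above. Let $\theta^*$ be a decreasing homeomorphism of $(a,b)$ onto $\Theta=(\theta_-,\theta_+)$. A solution on $I$ exists if and only if both of the following hold.
\begin{enumerate}
\item[a)] $\rho\theta_+=c(a)$, $\rho\theta^*\ge c$, and $1/(\rho\theta^*-c)$ is locally $|d\theta^*|$-integrable on $(a,b)$, where $1/0=\infty$.
\item[b)] $V$ is $C^1$, strictly convex and bounded below, with $V'(\theta_-+)=0$, $V'(\theta_+-)=1$ and $V(\theta_+-)=\theta_+$.
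\end{enumerate}
The solution is unique if and only if $\rho\theta^*>c$ on $(a,b)$.
\end{corollary}
\begin{proof}
Every point is a slope point. For a solution, $\Pi(x,\theta)=\theta+\int_a^x(\gamma-\theta)|dy|$. Maximality at $x$ forces $\gamma(x)=\theta^*(x)$ wherever $\gamma$ is continuous, and hence everywhere by right-continuity. So a) follows from conditions iii) and iv) of Theorem \ref{t:exist}. The proof of Lemma \ref{l:envelope} applies to every sequence $x_n\to x$ with $x_n\ne x$, so $V$ is differentiable and $V'(\theta^*)=y$. Now b) follows from conditions i) and ii).

Conversely, assume a) and b). Then $y=V'(\theta^*)$ and $A=V(\theta^*)-\theta^*y$, so $dA=-\theta^*dy$ and $A(a+)=0$. Thus $\gamma=\theta^*$. Also $\theta V'(\theta)\to0$ as $\theta\downarrow\theta_-$; if $\theta_-=-\infty$ this holds because $V'$ is monotone and integrable at $-\infty$. Hence $A(b-)=\inf V$. Condition ii) now says that $V$ lies above its tangents, and the other conditions are immediate. The last statement follows from Theorem \ref{t:unique}.
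\end{proof}

\subsection{Parameter dependent running rewards}\label{s:param}
Now let $c$ depend on $\theta$, and drop Assumption \ref{a:slope}. The envelope formula becomes $v=G_\theta y-\int_{X_0}^x\gamma_\theta\,dy$, which involves the unknown diffusion at all levels below $x$. For functions of $\theta$ write
\[
[f,g]=fg_\theta-f_\theta g .
\]

\begin{assumption}\label{a:param}
The end-point $a$ is finite and $J=(X_0,x_+)$.
\begin{enumerate}
\item[i)] $G$ is $C^2$ on $[X_0,b)\times\bar\Theta$, and $\partial_x^i\partial_\theta^jc$ is continuous on $[a,b)\times\bar\Theta$ for $0\le i,j\le2$.
\item[ii)] $\theta^*$ is strictly monotone and $\theta^*(X_0+)$ is finite. If $X_0=a$, then $\theta^*$ is Lipschitz near $a$.
\item[iii)] Let $Q=G-k$. For each $x_1\in J$ there is an $\varepsilon>0$ such that, for $X_0<x<x_1$ and $a\le u<x$,
\begin{equation}\label{eq:det}
\big|\,[Q(x,\cdot),\,k(x,\cdot)-k(u,\cdot)](\theta^*(x))\,\big|\ge\varepsilon(x-u).
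\end{equation}
\end{enumerate}
\end{assumption}

These are conditions on the data only. If $c$ is free of $\theta$, the left side of \eqref{eq:det} is $|G_\theta|\,|k(x)-k(u)|$, so iii) is a quantitative form of the monotonicity in Corollary \ref{c:monotone}. If $G$ is free of $x$ and $Q$ has no zeros, iii) is a quantitative single crossing condition on $\partial_\theta\log|Q|$.

\begin{theorem}\label{t:param}
Suppose that Assumption \ref{a:param} holds. Let $X$ and $\tilde X$ be solutions with $\Lambda=\tilde\Lambda$ on $(a,X_0)$, which is no restriction if $X_0=a$. Suppose that one of the following holds.
\begin{enumerate}
\item[a)] $G$ does not depend on $x$.
\item[b)] $|G_x(x,\theta^*(x))|$ is bounded away from zero on $(X_0,x_1)$ for each $x_1\in J$.
\item[c)] The scale function of $X$ has $s(X_0+)$ finite, and its almost everywhere derivative is essentially bounded away from zero on $(X_0,x_1)$ for each $x_1\in J$.
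\end{enumerate}
Then $X$ and $\tilde X$ agree on $J$.
\end{theorem}

No regularity is asked of $\tilde X$, nor of $X$ in cases a) and b). The main difficulty is that the equations are singular at $a$. The next lemma deals with this. For $a<u\le x<b$ put
\[
P(x)=\int_a^xp(u)\,du=\int_{[a,x]}(x-u)\,dp(u),\qquad\delta=\frac Pp,\qquad F(u,x)=\frac{P(u)}{P(x)} .
\]
Then $0<\delta(x)\le x-a$. Tildes mark the same objects for $\tilde X$. Put
\[
T(x)=\int_a^x|F(u,x)-\tilde F(u,x)|\,du,\qquad\underline\delta=\min(\delta,\tilde\delta),\qquad q=\underline\delta\,T .
\]

\begin{lemma}\label{l:singular}
There is a function $\omega\ge0$, integrable near $a$ and locally bounded on $(a,b)$, such that
\[
q(x)\le\int_a^x|\delta-\tilde\delta|\,\omega\,du,\qquad a<x<b .
\]
\end{lemma}
\begin{proof}
Let $L(x)=\int_a^xF(u,x)du$ and $\omega=L/\delta+\tilde L/\tilde\delta$, which is locally bounded. We have $\partial_xF=-F/\delta$ almost everywhere and $F(u,u)=1$. By Fubini's theorem,
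\[
\int_a^x\frac{L}{\delta}\,du=\int_a^x\big(1-F(u,x)\big)du\le x-a .
\]
So $\omega$ is integrable near $a$. For the same reason $T$ is absolutely continuous on each $(a,x)$, with
\[
T'(x)=\int_a^x\operatorname{sgn}(F-\tilde F)\Big(\frac{\tilde F}{\tilde\delta(x)}-\frac F{\delta(x)}\Big)du\quad\text{a.e.}
\]
Where $\delta\le\tilde\delta$, write the bracket as $-(F-\tilde F)/\delta-\tilde F(\tilde\delta-\delta)/(\delta\tilde\delta)$. This gives $\delta T'\le-T+|\delta-\tilde\delta|\tilde L/\tilde\delta$. By symmetry, $T+\underline\delta\,T'\le|\delta-\tilde\delta|\,\omega$ almost everywhere.

Now $x-\delta(x)$ is the mean of $dp/p(x)$ on $[a,x]$, so it is non-decreasing in $x$. The same holds for $\tilde\delta$, and hence $d\underline\delta\le dx$ as measures. Therefore
\[
dq=T\,d\underline\delta+\underline\delta\,T'dx\le|\delta-\tilde\delta|\,\omega\,dx .
\]
Since $q(x)\le(x-a)^2$, integration from $a$ proves the lemma.
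\end{proof}

\begin{proof}[Proof of Theorem \ref{t:param}]
Fix $x_1\in J$ and work on $(X_0,x_1)$. Constants $C$ do not depend on $x$ and may change from line to line. Let $\|f\|$ be the supremum of $|f|+|f_\theta|+|f_{\theta\theta}|$ over the compact interval with end-points $\theta^*(X_0+)$ and $\theta^*(x_1)$. Brackets are evaluated at $(x,\theta^*(x))$.

\emph{Step 1: the averages.} Define
\begin{equation}\label{eq:N}
N(x,\theta)=\frac1{P(x)}\int_{[a,x]}\big(k(x,\theta)-k(u,\theta)\big)dp(u),
\end{equation}
so that $\gamma=k-\delta N$. Fubini's theorem and an integration by parts give
\[
N(x,\theta)=\frac1{P(x)}\int_a^xk_x(u,\theta)\,dP(u)=k_x(x,\theta)-\int_a^xk_{xx}(u,\theta)F(u,x)\,du .
\]
Hence $\|N\|+\|\tilde N\|\le C$ and $\|N-\tilde N\|\le CT$. It follows that $\|\gamma-\tilde\gamma\|\le C(|\delta-\tilde\delta|+q)$.

The bracket in \eqref{eq:det} is continuous in $u$, so it has constant sign on $[a,x)$. By \eqref{eq:N} we get $|[Q,N]|\ge\varepsilon$, and likewise $|[Q,\tilde N]|\ge\varepsilon$. Put $W=G-\gamma=Q+\delta N$. Then
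\[
[W,\tilde W]=(\tilde\delta-\delta)[Q,\tilde N]+\delta\,[Q+\tilde\delta N,\ \tilde N-N].
\]
Use this where $\delta\le\tilde\delta$, and exchange the two diffusions elsewhere. The last term is then at most $Cq$ in absolute value. We obtain
\begin{equation}\label{eq:alg}
|\delta-\tilde\delta|+\|\gamma-\tilde\gamma\|\le C\big(q+|[W,\tilde W]|\big).
\end{equation}
Let $\mathbf W$ be the vector $(W,W_\theta)$ at $(x,\theta^*(x))$. Both $\mathbf W$ and $\tilde{\mathbf W}$ are bounded. Since $[\tilde W,\tilde N]=[Q,\tilde N]$, we also have $|\tilde{\mathbf W}|\ge1/C$.

\emph{Step 2: the data.} Parametrise $(X_0,x_1)$ by the continuous strictly increasing function $t=x-y(x)-\tilde y(x)$, and let dots denote derivatives in $t$. The functions $x,y,\tilde y$ are Lipschitz in $t$ and $\theta^*$ is monotone. So all four are differentiable for almost every $t$, and $g=\dot x+|\dot\theta^*|$ is integrable. Define
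\[
e(x)=\int_{t(X_0)}^{t(x)}\Big(|\dot y-\dot{\tilde y}|+\|\gamma-\tilde\gamma\|\,|\dot y|\Big)dt,\qquad\Phi=\Pi-\tilde\Pi .
\]
Then $|y-\tilde y|\le e$, and $\|\Phi(x,\cdot)\|\le Ce(x)$ by \eqref{eq:Pi}.

By Lemma \ref{l:envelope}, $\Phi$ and $\Phi_\theta$ vanish at $(x,\theta^*(x))$ whenever $\theta^*$ is continuous at $x$. Let $x<x'$ be two such points and let $\theta=\theta^*(x)$. The mean value theorem gives
\begin{equation}\label{eq:mvt}
|\Phi(x',\theta)|+|\Phi_\theta(x',\theta)|\le Ce(x')\,|\theta^*(x')-\theta^*(x)| .
\end{equation}
On the other hand, \eqref{eq:Pi} gives, with $\theta$ held fixed,
\[
\Phi(x',\theta)=\Phi(x',\theta)-\Phi(x,\theta)=\int_x^{x'}\Big((y-\tilde y)G_x\,dz+W\,dy-\tilde W\,d\tilde y\Big).
\]
The same identity holds for $\Phi_\theta$, with $G_{x\theta}$, $W_\theta$ and $\tilde W_\theta$. All the integrands are right-continuous. Divide \eqref{eq:mvt} by $t(x')-t(x)$ and let $x'\downarrow x$. For almost every $t$ we find
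\begin{equation}\label{eq:vec}
|\mathbf W\dot y-\tilde{\mathbf W}\dot{\tilde y}|\le Ceg .
\end{equation}
Taking the determinant of this vector with $\tilde{\mathbf W}$ gives
\begin{equation}\label{eq:wedge}
|[W,\tilde W]|\,|\dot y|\le Ceg .
\end{equation}

\emph{Step 3: a bound for $e$.} By \eqref{eq:alg} and \eqref{eq:wedge}, $\|\gamma-\tilde\gamma\|\,|\dot y|\le C(q|\dot y|+eg)$. By \eqref{eq:vec},
\[
|\tilde{\mathbf W}|\,|\dot y-\dot{\tilde y}|\le Ceg+\|\gamma-\tilde\gamma\|\,|\dot y| .
\]
Since $|\tilde{\mathbf W}|\ge1/C$, it follows that $\dot e\le C(q|\dot y|+eg)$. Let $\bar q(x)=\sup_{(X_0,x]}q$. As $g$ is integrable, Gronwall's inequality yields
\begin{equation}\label{eq:e}
e(x)\le C\,\bar q(x)\,(1-y(x)).
\end{equation}

\emph{Step 4: closing the estimate.} Primes now denote derivatives in $x$. We claim that for Lebesgue almost every $x$,
\begin{equation}\label{eq:claim}
|[W,\tilde W]|\le C\,\bar q\,\big(1+|{\theta^*}'|\big).
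\end{equation}
In case a), $\Pi(\cdot,\theta)=G(\theta)+\int_{X_0}^{\,\cdot}W\,dy$. For $\theta=\theta^*(x)$ this is maximal at $x$, so $W(x,\theta^*(x))=0$ wherever $p$ is continuous. The same holds for $\tilde W$. Thus $[W,\tilde W]=0$ outside a countable set.

In the other two cases, note that \eqref{eq:wedge} holds and $\dot x>0$ for Lebesgue almost every $x$. Dividing by $\dot x$ and using \eqref{eq:e},
\[
|[W,\tilde W]|\,|y'|\le C\,\bar q\,(1-y)\big(1+|{\theta^*}'|\big).
\]
So it suffices to show that $1-y\le C|y'|$ almost everywhere. In case b), let $y$ be differentiable and $p$ continuous at $x$. Then $\Pi(\cdot,\theta^*(x))$ is differentiable at its maximum $x$, so $yG_x+Wy'=0$ there. Hence $|y'|\ge1/C$. In case c),
\[
1-y(x)\le\varphi(x)-1\le p(x)\big(s(x)-s(X_0+)\big)\le Cp(x),
\]
while $|y'|=ps'/\varphi^2\ge p/C$ almost everywhere. This proves \eqref{eq:claim}.

On $(a,X_0)$ the functions $p$ and $\tilde p$ are proportional, so $\delta=\tilde\delta$ there. Lemma \ref{l:singular}, \eqref{eq:alg} and \eqref{eq:claim} now give
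\[
\bar q(x)\le C\int_{X_0}^x\bar q\,\big(1+|{\theta^*}'|\big)\,\omega\,du .
\]
The weight $(1+|{\theta^*}'|)\omega$ is integrable on $(X_0,x_1)$. Indeed, outside a neighbourhood of $a$ the function $\omega$ is bounded and ${\theta^*}'$ is integrable, and if $X_0=a$ then near $a$ the function ${\theta^*}'$ is bounded and $\omega$ is integrable. Since $\bar q$ is bounded, Gronwall's inequality gives $\bar q=0$.

Thus $T=0$, so $p$ and $\tilde p$ are proportional on $(a,x_1)$. By \eqref{eq:e}, $y=\tilde y$ on $(X_0,x_1)$. As $x_1$ was arbitrary, \eqref{eq:sm} shows that the two diffusions agree on $J$.
\end{proof}

The last example shows that the hypothesis below $X_0$ cannot be omitted. Theorem \ref{t:unique} needs no such hypothesis, so this is an effect of parameter dependence in $c$.

\begin{example}\label{ex:hidden}
Let $a=1$, $b=\infty$, $G=0$ and $k(x,\theta)=x(\theta-x)$. The left side of \eqref{eq:det} is $xu(x-u)\ge x-u$. With $M_j(x)=\int_{[1,x]}u^jdp(u)$ we have $\gamma=(\theta M_1-M_2)/p$. The ratio $M_2/M_1$ is strictly increasing. So by \eqref{eq:Pi} and Lemma \ref{l:threshold}, the threshold $x>X_0$ is optimal for $\theta^*(x)=M_2(x)/M_1(x)$. Let $X$ be given by $p=x-1$ and $y=e^{X_0-x}$, so that
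\[
\theta^*(x)=\frac{2(x^2+x+1)}{3(x+1)} .
\]
Take $\Theta=\theta^*(J)$ and $V=V_X$. If $X_0=1$ and $J=(1,\infty)$, Theorem \ref{t:param} shows that every solution agrees with $X$ on $J$.

Now let $X_0=2$ and $J=(2,3)$. Choose a continuous $f$ on $[1,2]$ with $|f|<1$, $\int uf\,du=\int u^2f\,du=0$ and $\int f\,du<0$. Put $d\tilde p=(1+f1_{[1,2]})dx$. On $[2,\infty)$ we have $\tilde M_1=M_1$, $\tilde M_2=M_2$ and $\tilde p<p$. Let $\tilde y=y$ on $[1,2]$, let $d\tilde y=(\tilde p/p)dy$ on $[2,3]$, and let $\tilde y(x)=\tilde y(3)e^{3-x}$ for $x\ge3$. Lemma \ref{l:build} gives an admissible diffusion $\tilde X$ with the same index on $J$. Since $\tilde\gamma\,d\tilde y=\gamma\,dy$ on $J$, it also has the same values. But $d\tilde s/ds=(y/\tilde y)^2$ is not constant on $J$, so the two solutions do not agree there.
\end{example}

\section{Concluding remarks}
When the running reward is free of the parameter and the data are non-degenerate, the values and the index reveal the eigenfunction and the averaged running reward on the range of the thresholds. What remains is the linear equation $d\gamma=(k-\gamma)d\Lambda$. Its non-negative solutions govern existence, and the zero set of $k-\gamma$ governs uniqueness. When the running reward depends on the parameter, the data also depend on the diffusion below its starting point in a way that can spoil identification above it. Theorem \ref{t:param} gives conditions under which this is the only obstruction.

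Three questions are not settled here. For parameter dependent running rewards we have sufficient conditions for uniqueness but no existence criterion. For an interior starting point, Theorem \ref{t:exist} uses a growth condition on the terminal reward to exclude stopping below that point. Finally, all the results concern one-sided threshold rules, and families whose optimal rules are exit times from bounded intervals need a different analysis.

\end{document}
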